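# Many Prompts, Many Policies: The Size of Alignment Portfolios under Prompt Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The PALM algorithm of Kim et al. (2026) covers all weightings of $d$ rewards, up to multiplicative error $\varepsilon$ and additive error $\delta$, with $O(L/\varepsilon)^{d-1}$ policies, where $L=\ln(1/\delta)$. For one known prompt distribution, classical convex approximation does much better. We show that this improvement is lost when users also differ in their prompt distributions and each user receives one policy. We assume bounded non-negative rewards, unrestricted policies and no regularizer. PALM's unpruned grid already covers such users. Its size is worst-case optimal up to a factor $2^{O(d)}$ when $\varepsilon\le\min\{1/2,1/\ln L\}$ and $\delta\le(\varepsilon/d)^2$. For fixed $d$ and $\varepsilon<1-1/d$, we determine how far it can be improved: the optimal size is $L^{d-1-d\varepsilon+o(1)}$. If every policy must be optimal for some weight vector, the size is instead $\Theta(L^{d-1-\lfloor d\varepsilon\rfloor})$, provided $d\varepsilon$ is not an integer. We also give tight bounds for additive error under bounded prompt shift, in fixed dimension.

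## 1 Introduction

A provider that aligns a language model to several rewards cannot keep a separate model for each user. Kim et al. (2026) propose keeping a *portfolio*, a small set of policies containing a near-optimal one for each reward weighting. Their algorithm, PALM, starts from a logarithmic grid of $O(L/\varepsilon)^{d-1}$ weight vectors and then discards the policies that a given prompt distribution does not need.

This size bound looks loose. For a fixed prompt distribution and non-negative rewards, $O_d(\varepsilon^{-(d-1)/2})$ policies suffice even with $\delta=0$ (Agarwal et al., 2017). The exponent is halved and the logarithm disappears.

Those smaller portfolios, however, are fitted to one prompt distribution, and a programmer and a student with equal reward weights still ask different questions. The grid never looks at the prompts, so its guarantee holds for both users. This suggests a question:

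> *How much smaller than PALM's grid can a portfolio be if it must serve every reward weighting on every prompt distribution?*

Our starting point is that assigning a policy to a user is a form of communication. The index of the policy is a message about the user's weights, and the policy must decode that message on prompts that the user has not yet sent. A policy that serves a user well can therefore be used to search for that user's weights. This limits how many users can share it.

We obtain four answers in the model of Section 3.1.

First, for small $\varepsilon$ and $\delta$ the grid is optimal up to a factor $2^{O(d)}$, even against arbitrary randomized policies (Theorem 3.3). This includes all $d-1$ logarithmic factors.

Second, for fixed $d$ and $\varepsilon<1-1/d$, the best exponent of $L$ is exactly $d-1-d\varepsilon$ (Theorem 3.6). The grid can be beaten by a factor $L^{d\varepsilon+o(1)}$ and no more.

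Third, for non-integer $d\varepsilon$, portfolios of policies that optimize weighted sums have exponent $d-1-\lfloor d\varepsilon\rfloor$ (Theorem 3.9). For $\varepsilon<1/d$, no choice of weight vectors improves on PALM's exponent.

Fourth, the cost appears gradually. If users' prompt distributions have density at most $\Lambda$ relative to a known one, additive error $\delta$ requires $\Theta_d(\min\{\Lambda/\delta,\delta^{-2}\}^{(d-1)/2})$ policies in the worst case (Theorem 3.10).

## 2 Related work

**Portfolios for a fixed instance.** Logarithmic grids appear in Papadimitriou and Yannakakis (2000) and, for weight vectors, in Helfrich et al. (2022). Gupta et al. (2025) show that portfolios for conic combinations of costs can be exponentially large in the number of costs. For non-negative rewards, the fixed-distribution problem is that of regret-minimizing sets, whose worst-case size is $\Theta_d(\varepsilon^{-(d-1)/2})$ (see Agarwal et al., 2017). Compton et al. (2026) remove the dependence on the range of values from approximate Pareto sets of convex bodies. Moondra et al. (2026) study portfolios that cover a fraction of heterogeneous data points. In each case the portfolio is chosen for the instance on which it is judged.

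**Distribution-free covers and communication.** Our portfolios are a real-valued analogue of the $\varepsilon$-representations of Beimel et al. (2010), which Feldman and Xiao (2015) relate to one-way communication. With two rewards, the relevant problem is Greater-Than. Its one-way complexity on $b$ bits is $\Omega(b)$ (Miltersen et al., 1998). The standard reduction from augmented indexing gives $(1-h_2(\varepsilon))b$, where $h_2$ is binary entropy. An exact exponent requires the exact leading constant, which we show is $1-2\varepsilon$. We have not found this constant in the literature.

**Sources of the techniques.** Placing a threshold at a random scale is standard for Greater-Than (Braverman and Weinstein, 2012), and Srinivasan and Yehudayoff (2023) use the Hilbert matrix to determine its discrepancy. Lemma 3.4 is a discrete relative of Zygmund's exponential integrability theorem for conjugate functions (Zygmund, 1959). Its proof uses the partial fractions of interlacing sequences, as in Kerov (1993). Comparing integers through fingerprints goes back to Nisan (1993).

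## 3 Portfolios under prompt shift

### 3.1 Problem setup

An *instance* has a finite prompt set, a compact response set, and continuous rewards $r(x,y)\in\mathbb R^d_{\ge0}$ with $\|r(x,y)\|_1\le1$. A *policy* is any map from prompts to distributions over responses. A *user* is a pair $(w,Q)$, where $w$ lies in the simplex $\Delta_d$ and $Q$ is a prompt distribution. Define

$$J_{w,Q}(\pi)=\mathbb E_{x\sim Q,\,y\sim\pi(x)}[w\cdot r(x,y)],\qquad g_x(w)=\max_y w\cdot r(x,y).$$

The user's optimal value is $\mathbf{opt}_{w,Q}=\mathbb E_{x\sim Q}\,g_x(w)$.

**Definition 3.1 (Robust portfolio).** A policy $\pi$ *serves* $(w,Q)$ if $J_{w,Q}(\pi)\ge(1-\varepsilon)\mathbf{opt}_{w,Q}-\delta$. A set $\mathcal P$ of policies is *$(\varepsilon,\delta)$-robust* if every user is served by some member of $\mathcal P$.

Fixing $Q$ recovers the portfolios of Kim et al. As in their work, a user keeps one policy for all prompts. The choice of that policy may depend on both $w$ and $Q$.

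**Definition 3.2 (Scalarized policy).** A *scalarized policy* $\pi_w$ answers every prompt $x$ with maximizers of $w\cdot r(x,\cdot)$.

These are the policies that an exact oracle returns when the training distribution has full support. Each $\pi_w$ is optimal for $(w,Q)$ for all $Q$ at once.

**Goal.** Let $N_d(\varepsilon,\delta)$ be the size of the smallest robust portfolio, maximized over instances. Let $N_d^{\rm sc}(\varepsilon,\delta)$ be the same quantity for portfolios of scalarized policies. We want to determine both. Throughout, $L=\ln(1/\delta)$.

These quantities also bound grids in the original, single-distribution model. Suppose the optimal policies for a fixed set $W$ of weights form an $(\varepsilon,\delta)$-portfolio on every instance, however ties are broken. Applying this guarantee to each $Q$ shows that $\{\pi_w:w\in W\}$ is robust. Hence $|W|\ge N_d^{\rm sc}\ge N_d$.

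### 3.2 Optimality of the grid

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $0<\varepsilon\le1/2$ and $0<\delta\le(\varepsilon/d)^2$,*

$$\left(\frac{c\,L^{1-2\varepsilon}}{\varepsilon(1+\varepsilon\ln L)}\right)^{d-1}\le N_d(\varepsilon,\delta)\le N^{\rm sc}_d(\varepsilon,\delta)\le d\left(2+\frac L\varepsilon\right)^{d-1}.$$

*If also $\varepsilon\ln L\le1$, both quantities are $\Theta(L/\varepsilon)^{d-1}$, with absolute constants inside the $\Theta$.*

The upper bound is the grid argument of Kim et al. The lower bound uses the *axis instance*. Its prompts are finitely many vectors $x\in[0,1]^d$, its responses are $1,\dots,d$, and $r(x,j)=x_je_j$. On such prompts, a policy must compare the user's weights with thresholds.

The key lemma says that one set of comparisons cannot be nearly right for many users. For $F:[n]\to[0,1]$, read $F(t)$ as the probability of answering "$s\ge t$". For $s\in\{0,\dots,n\}$, define the distance and the error at $t$ by

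$$\big(k(s,t),\,a(s,t)\big)=\begin{cases}(s-t+1,\ 1-F(t))&\text{if }t\le s,\\ (t-s,\ F(t))&\text{if }t>s,\end{cases}$$

and let $\operatorname{cost}_F(s)=\sum_{t=1}^n a(s,t)/k(s,t)$. For fixed $s$, each distance occurs at most twice.

**Lemma 3.4 (Comparison inequality).** *For every $F:[n]\to[0,1]$ and $p\ge1$,*

$$\sum_{s=0}^n e^{-p\operatorname{cost}_F(s)}\le e^{2p}\Big(1+2\sum_{k=1}^nk^{-p}\Big).$$

The weight $1/k$ is the probability that binary search with random pivots, looking for $s$, uses a given threshold at distance $k$. All proofs are in Appendix A.

**Remark 3.5 (Regularizers).** Suppose the objective includes a regularizer bounded in absolute value by $f_{\max}$. A robust portfolio for that objective is $(\varepsilon,\delta+2f_{\max})$-robust for ours. The lower bounds on $N_d$ therefore hold with $\delta+2f_{\max}$ in place of $\delta$. On the axis instance, a KL penalty with coefficient $\beta$ and uniform reference policy has $f_{\max}\le\beta\ln d$.

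### 3.3 The exact exponent

For constant $\varepsilon$, Theorem 3.3 leaves a gap in the exponent of $L$. Our main result closes it.

**Theorem 3.6.** *Fix $d\ge2$ and $0<\varepsilon<1-1/d$. As $\delta\to0$,*

$$N_d(\varepsilon,\delta)=L^{\,d-1-d\varepsilon+o(1)}.$$

This covers the whole nontrivial range. For $\varepsilon\ge1-1/d$ one policy suffices, namely the one that maximizes a uniformly random reward.

#### 3.3.1 Lower bound

The proof of Theorem 3.3 treats the $d-1$ weight ratios separately and loses $2\varepsilon$ in the exponent for each. To lose only $d\varepsilon$ in total, we use prompts that test all ratios together. The difficulty is that a prompt then reveals information about one ratio that may help with another. We draw the scales of the thresholds from a long, thin neighborhood of the diagonal. Under this distribution, the conditional entropies bounded by Lemma 3.4 telescope, up to a vanishing error.

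#### 3.3.2 Upper bound

The matching portfolio records the weights on a random subset of rewards and part of one further weight. It uses the following encoding.

**Lemma 3.7 (Comparison with erasures).** *Let $b\ge1$, $\phi\in[0,1]$ and $\eta\in(0,1)$. There is a randomized encoding of $u\in\{0,\dots,2^b-1\}$ into one of at most $16\,b\,(b/\eta)^3\,2^{\phi b}$ messages, and a deterministic decoder, with the following property. Given the message and any integer $t$, the decoder outputs $<$, $=$, $>$ or $\bot$. For each pair $u,t$, it outputs their true relation with probability at least $\phi$ and a false relation with probability at most $\eta$.*

Lemmas 3.4 and 3.7 also give a result in communication complexity.

**Corollary 3.8.** *For fixed $0<\varepsilon<1/2$, the one-way randomized communication complexity of Greater-Than on $b$-bit integers with error $\varepsilon$ is $(1-2\varepsilon)b\pm O(\log b)$, with public or private coins.*

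#### 3.3.3 Scalarized policies

The policies built from Lemma 3.7 need not be optimal for any weight vector. The next theorem shows that such policies are necessary.

**Theorem 3.9.** *Fix $d\ge2$ and $0<\varepsilon<1$ with $d\varepsilon\notin\mathbb Z$. As $\delta\to0$,*

$$N^{\rm sc}_d(\varepsilon,\delta)=\Theta\big(L^{\,d-1-\lfloor d\varepsilon\rfloor}\big).$$

The optimal construction places grids on the faces with $\lceil d(1-\varepsilon)\rceil$ nonzero coordinates. Kim et al. introduced such grids for sparse preferences. Here they are optimal for dense preferences too.

### 3.4 Extension to bounded shift

A subpopulation that generates a $1/\Lambda$ fraction of the traffic $P$ has a prompt distribution $Q\le\Lambda P$. Restricting to such users interpolates between the classical bound and the size of a full grid.

**Theorem 3.10.** *Fix $d\ge2$, and let $\Lambda\ge1$, $\varepsilon=0$ and $0<\delta\le1$. In the worst case over instances and distributions $P$, the number of policies needed to serve all users $(w,Q)$ with $Q\le\Lambda P$ is*

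$$\Theta_d\big(\min\{\Lambda/\delta,\ \delta^{-2}\}^{(d-1)/2}\big).$$

## 4 Conclusion

PALM's grid is larger than any one prompt distribution requires, but for small errors it has the right size to serve all of them. For fixed dimension and multiplicative error, the remaining room for improvement is a factor $L^{d\varepsilon+o(1)}$. These are worst-case results with unoptimized constants. They do not apply to systems that switch a user's policy from prompt to prompt.

## Appendix A: Omitted proofs

Write $D=d-1$ and $H_n=\sum_{k\le n}1/k$, and let $\operatorname{Ent}$ denote entropy in nats. We use $g_x(v)$ and $\pi_v$ for any nonzero $v\ge0$. The vector $v_A$ is $v$ with the coordinates outside $A$ set to zero. For a uniformly random $q$-subset $A\subseteq[d]$, evaluating at a maximizer for $v$ gives

$$\mathbb E\,g_x(v_A)\ge(q/d)\,g_x(v).\tag{1}$$

### A.1 Rounding and reweighting

**Lemma A.1.** *Let $h>0$ and $n=1+\lceil L/h\rceil$. For each $w\in\Delta_d$ there is $s\in\{0,\dots,n-1\}^d$ with $\min_js_j=0$ such that $v=(e^{-hs_j})_j$ has the following property. For every prompt $x$, every $\rho\ge0$ and every random response $y$,*

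$$\mathbb E\,v\cdot r(x,y)\ge\rho\,g_x(v)\quad\Longrightarrow\quad\mathbb E\,w\cdot r(x,y)\ge e^{-h}\rho\,g_x(w)-\delta.$$

*Proof.* Let $M=\|w\|_\infty$, and take the largest $s_j\le n-1$ with $Me^{-hs_j}\ge w_j$. Then $e^{-h}Mv_j-\delta\le w_j\le Mv_j$. The left inequality follows from maximality if $s_j<n-1$, and from $Mv_j\le\delta$ otherwise. Hence $w\cdot r\ge e^{-h}M\,v\cdot r-\delta$ and $Mg_x(v)\ge g_x(w)$. ∎

If a random member of $\mathcal P$, drawn independently of $x$, satisfies the conclusion on every prompt with $e^{-h}\rho\ge1-\varepsilon$, then averaging shows that some member serves $(w,Q)$, for each $Q$.

For the lower bounds, define $\operatorname{loss}_w(\pi,x)=1-\mathbb E_{y\sim\pi(x)}[w\cdot r(x,y)]/g_x(w)$.

**Lemma A.2.** *Let $\mathcal P$ be $(\varepsilon,\delta)$-robust. Let $\mu$ be a prompt distribution with $g_x(w)\ge\gamma>0$ on its support. Then some $\pi\in\mathcal P$ has $\mathbb E_\mu\operatorname{loss}_w(\pi,x)\le\varepsilon+\delta/\gamma$.*

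*Proof.* Put $Z=\mathbb E_\mu[1/g_x(w)]\le1/\gamma$ and $Q(x)=\mu(x)/(Zg_x(w))$. Then $\mathbf{opt}_{w,Q}=1/Z$ and $J_{w,Q}(\pi)=(1-\mathbb E_\mu\operatorname{loss}_w(\pi,x))/Z$. Take a policy that serves $(w,Q)$. ∎

### A.2 Proof of Lemma 3.4

Let $b_t=t-F(t)\in[t-1,t]$, and expand in partial fractions:

$$G(z)=\frac{\prod_{t=1}^n(z-b_t)}{\prod_{u=0}^n(z-u)}=\sum_{u=0}^n\frac{c_u}{z-u},\qquad c_u=\prod_{t\le u}\frac{u-b_t}{u-t+1}\prod_{t>u}\frac{b_t-u}{t-u}.$$

Every $c_u$ is non-negative, and $\sum_uc_u=1$ because $zG(z)\to1$ at infinity. With $\mathrm i=\sqrt{-1}$, convexity gives

$$\sum_{s=0}^n|G(s+\mathrm i)|^p\le\sum_uc_u\sum_s|s-u+\mathrm i|^{-p}\le1+2\sum_{k=1}^nk^{-p}.\tag{2}$$

Fix $s$. Pair $b_t$ with $u=t-1$ if $t\le s$, and with $u=t$ if $t>s$. The unpaired factor, $u=s$, has modulus one at $z=s+\mathrm i$. Thus

$$|G(s+\mathrm i)|=\prod_t\frac{|k(s,t)-a(s,t)+\mathrm i|}{|k(s,t)+\mathrm i|}.$$

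For $a\in[0,1]$ we have $\ln|k+\mathrm i|-\ln|k-a+\mathrm i|=\int_{k-a}^k\frac{u\,du}{u^2+1}$. This is at most $a$ if $k=1$. If $k\ge2$, it is at most $\frac a{k-1}\le\frac ak+\frac1{k(k-1)}$. Each distance occurs at most twice and $\sum_{k\ge2}\frac1{k(k-1)}=1$, so $|G(s+\mathrm i)|\ge e^{-2-\operatorname{cost}_F(s)}$. Substituting in (2) proves the lemma. ∎

Gibbs' inequality and the case $p=1$ give, for any random $s\in\{0,\dots,n\}$,

$$\operatorname{Ent}(s)\le\mathbb E\operatorname{cost}_F(s)+\ln\big(e^2(1+2H_n)\big).\tag{3}$$

### A.3 Proof of Theorem 3.3

**Upper bound.** Apply Lemma A.1 with $h=\varepsilon$ and $\rho=1$. The policies $\pi_v$, of which there are at most $dn^{d-1}$, form a robust portfolio.

**Construction.** Let $n=\lfloor L/(4\varepsilon)\rfloor\ge1$. For $s\in\{0,\dots,n\}^D$, put $w(s)\propto(e^{\varepsilon s_1},\dots,e^{\varepsilon s_D},1)$. For $j\in[D]$ and $t\in[n]$, the axis prompt $(j,t)$ has $x_j=e^{-\varepsilon(t-1/2)}$, $x_d=1$, and zeros elsewhere. On these prompts $g_x(w(s))\ge\gamma:=\delta^{1/4}/d$. The hypothesis on $\delta$ gives $\delta/\gamma\le\varepsilon\delta^{1/4}$.

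For a policy $\pi$, let $F_j(t)$ be its probability of responding $j$ on prompt $(j,t)$. The best response is $j$ if $t\le s_j$, and $d$ otherwise. With $k=k(s_j,t)$, any other response has loss at least $\theta_k=1-e^{-\varepsilon(k-1/2)}$. So the loss of $\pi$ is at least $\theta_k$ times the error of $F_j$ at $t$.

**Every user has a policy of small cost.** Give prompt $(j,t)$ the mass $1/(k\theta_k)$. Since $1/(1-e^{-u})\le1+1/u$, this is at most $1/k+2/(\varepsilon k^2)$. The total mass is therefore at most $D(2\ln n+2+7/\varepsilon)$. Normalize and apply Lemma A.2. Some policy in the portfolio satisfies

$$\sum_{j=1}^D\operatorname{cost}_{F_j}(s_j)\le\varepsilon(1+\delta^{1/4})\,D\,(2\ln n+2+7/\varepsilon)\le D\kappa,\qquad\kappa:=2\varepsilon\ln L+19.\tag{4}$$

The last step uses $n\le L/\varepsilon$, $\varepsilon\ln(1/\varepsilon)\le1/e$ and $\delta^{1/4}\ln L\le1$.

**Counting.** Take $p=1+1/\kappa$, so that $\sum_kk^{-p}\le1+\kappa$. By Lemma 3.4, the number of $s$ for which a fixed policy satisfies (4) is at most

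$$e^{pD\kappa}\prod_{j=1}^D\sum_{s_j}e^{-p\operatorname{cost}_{F_j}(s_j)}\le\big(e^{\kappa+5}(3+2\kappa)\big)^D.$$

There are $(n+1)^D\ge(L/4\varepsilon)^D$ vectors $s$. Dividing gives the bound. ∎

### A.4 Lower bound in Theorem 3.6

Fix integers $B,W\ge2$ and a real $K>1$. Let $n=B^m$, where $m$ is the largest integer with $dK^{2n}\le\delta^{-1/2}$. As $\delta\to0$, we have $n=\Theta(L)$ and $m\to\infty$. Assume $m\ge W$.

**Construction.** For $s\in\{0,\dots,n-1\}^D$, let $w(s)\propto(K^{s_1},\dots,K^{s_D},1)$. For $t\in\{-n,\dots,2n\}^D$, use the axis prompt

$$x^t=K^{-n-1}\big(K^{1/2-t_1},\dots,K^{1/2-t_D},1\big).$$

Then $g_{x^t}(w(s))\ge K^{-2n}/d\ge\sqrt\delta$. Write $s_j^{[\ell]}=\lfloor s_j/B^{m-\ell}\rfloor$ for the first $\ell$ base-$B$ digits of $s_j$.

To generate a prompt for $s$, draw the following independently:

- levels $\sigma=u\mathbf 1+\xi\in[m]^D$, where $u$ is uniform in $[U]$ with $U=m-W+1$, and $\xi$ is uniform in $\{0,\dots,W-1\}^D$;
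- distances $k_1,\dots,k_D\in[B]$, each with $\Pr[k_j=k]=1/(kH_B)$;
- a uniform label $I\in[d]$.

For $j\in[D]$, set

$$t_j=B^{m-\sigma_j}\cdot\begin{cases}s_j^{[\sigma_j]}+1-k_j&\text{if }j=I,\\ s_j^{[\sigma_j]}+k_j&\text{if }j\ne I.\end{cases}$$

Then $-n\le t_j\le2n$, and $t_j\le s_j$ exactly when $j=I$. Response $j\le D$ is worth $K^{s_j-t_j+1/2}$ times response $d$. So $I$ is the best response, and every other response has loss at least $1-K^{-1/2}$.

Let $\mathcal P$ be robust. By Lemma A.2, for each $s$ some policy in $\mathcal P$ gives a response $y$ with

$$\Pr[y\ne I]\le\varepsilon':=\frac{\varepsilon+\sqrt\delta}{1-K^{-1/2}}.$$

One policy $\pi$ does so for all $s$ in a set $S$ with $|S|\ge n^D/|\mathcal P|$. Fix this policy, and let $s$ be uniform in $S$, independently of the draws above.

*Step 1: split the error.* For $i\in[D]$, define

$$E_i(\sigma)=\Pr[y\ne i\mid I=i,\sigma]+\Pr[y=i\mid I=d,\sigma].$$

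When $I=d$, the events $y=i$ for $i\in[D]$ partition the event of an error. Therefore

$$\sum_{i=1}^D\mathbb E\,E_i(\sigma)=d\Pr[y\ne I]\le d\varepsilon'.\tag{5}$$

*Step 2: bound the entropy of one digit.* For $\tau\in\{0,\dots,m\}^D$, put $\Phi(\tau)=\operatorname{Ent}(s_1^{[\tau_1]},\dots,s_D^{[\tau_D]})$. When $\tau_i\ge1$, put $\partial_i\Phi(\tau)=\Phi(\tau)-\Phi(\tau-e_i)$, which lies in $[0,\ln B]$.

Fix $i$ and $\sigma$. Let $C$ consist of $s_i^{[\sigma_i-1]}$ and all $s_j^{[\sigma_j]}$ with $j\ne i$. Let $a=s_i^{[\sigma_i]}-Bs_i^{[\sigma_i-1]}$ be the next digit of $s_i$. Then $\partial_i\Phi(\sigma)=\operatorname{Ent}(a\mid C)$.

Under both $I=i$ and $I=d$, each $t_j$ with $j\ne i$ is the same function of $C$ and $k_j$. Let $F_C(c)$ be the probability, over these $k_j$ and the response, that $y=i$ when $t_i=(Bs_i^{[\sigma_i-1]}+c)B^{m-\sigma_i}$. Then

$$H_BE_i(\sigma)=\mathbb E\sum_{k=1}^B\frac{1-F_C(a+1-k)+F_C(a+k)}k\ \ge\ \mathbb E\operatorname{cost}_{F_C}(a),$$

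where the cost uses the restriction of $F_C$ to $[B-1]$. Apply (3) conditionally on $C$. With $Z=e^2(1+2H_B)$, this gives

$$\partial_i\Phi(\sigma)\le H_BE_i(\sigma)+\ln Z.\tag{6}$$

*Step 3: telescope.* We have

$$\Phi(\sigma)-\Phi(\sigma-\mathbf 1)=\sum_{i=1}^D\partial_i\Phi(\sigma-e_1-\dots-e_{i-1}).$$

Shifting $i-1$ coordinates of $\xi$ by one changes its law by at most $D/W$ in total variation. Together with (5) and (6), this yields

$$\mathbb E[\Phi(\sigma)-\Phi(\sigma-\mathbf 1)]\le d\varepsilon'H_B+D\ln Z+\frac{D^2}W\ln B.\tag{7}$$

Summing over $u$ shows that $U$ times the left side of (7) equals $\mathbb E[\Phi(U\mathbf 1+\xi)-\Phi(\xi)]$. Since $\Phi(m\mathbf 1)=\ln|S|$,

$$\Phi(U\mathbf 1+\xi)\ge\ln|S|-\sum_j(W-1-\xi_j)\ln B,\qquad\Phi(\xi)\le\sum_j\xi_j\ln B.$$

So $U$ times the left side of (7) is at least $\ln|S|-DW\ln B$. Using $U\le m$ and $\ln n=m\ln B$, we obtain

$$D-\frac{\ln|\mathcal P|}{\ln n}\le\frac{\ln|S|}{\ln n}\le d\varepsilon'\frac{H_B}{\ln B}+\frac{D\ln Z}{\ln B}+\frac{D^2}W+\frac{DW}m.$$

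Let $\delta\to0$, and then let $B,W,K\to\infty$. The right side tends to $d\varepsilon$. Hence $\liminf_{\delta\to0}\ln N_d/\ln L\ge d-1-d\varepsilon$. ∎

### A.5 Proof of Lemma 3.7

Erase a cyclic interval of $\lfloor(1-\phi)b\rfloor$ bit positions of $u$, with a uniformly random start. The erased positions form at most two ordinary intervals, which we call blocks. Take a finite field $\mathbb F$ with $b/\eta\le|\mathbb F|\le2b/\eta$, and a uniform $z\in\mathbb F$. The *fingerprint* of a block is the value at $z$ of the polynomial whose coefficients are its bits.

The message contains the start, $z$, the fingerprints and the at most $\phi b+1$ unerased bits. There are at most $b|\mathbb F|^32^{\phi b+1}$ messages.

If $t$ is out of range, the decoder already knows the answer. Otherwise it scans from the most significant position and stops at the first discrepancy with $t$. At a differing bit it outputs the indicated order, and at a differing fingerprint it outputs $\bot$. If there is no discrepancy, it outputs $=$.

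The decoder is always right when $u=t$. If $u\ne t$, their first differing position is unerased with probability at least $\phi$, and then the output is right. If that position is erased, the output is $\bot$ unless the fingerprints of its block collide. A collision has conditional probability at most $b/|\mathbb F|\le\eta$. ∎

### A.6 Upper bound in Theorem 3.6

Choose $\rho\in(1-\varepsilon,1)$, and write $d\rho=q+\phi$ with $q\in[d-1]$ and $\phi\in[0,1)$. Choose $\eta\in(0,1)$ with $e^{-\eta}(\rho-2\eta)\ge1-\varepsilon$, and let $M=\lceil(2/\eta)\ln(1/\eta)\rceil$. Given $w$, take $n$, $s$ and $v$ from Lemma A.1 with $h=\eta$.

**Messages.** Draw a uniform $q$-subset $A\subseteq[d]$ and a uniform $j\notin A$, and let $a=\min A$. Write $u=s_j-s_a+n=Mu_1+u_0$ with $0\le u_0<M$. The message contains:

- $A$, $j$, and the differences $s_i-s_a$ for $i\in A\setminus\{a\}$;
- $u_0$, and the encoding of $u_1$ from Lemma 3.7 with $b=\lceil\log_2 2n\rceil$.

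There are $L^{q-1+\phi+o(1)}$ possible messages. The portfolio has one policy for each.

**Policies.** Rescale $v$ so that $v_a=1$. The message determines $v_A$, and $v_j=e^{-\eta(u-n)}$. On prompt $x$, put $V=g_x(v_A)$, $R=\max_yr_j(x,y)$ and $V^+=g_x(v_{A\cup\{j\}})$. Note that $V\le V^+\le V+v_jR$.

If $R=0$, the policy maximizes $v_A\cdot r$. Otherwise, if $V=0$, it maximizes $r_j$. In both cases it earns at least $V^+$ under $v$.

In the remaining case, let $\tau$ solve $e^{-\eta(\tau-n)}R=V$. Let $t$ be an integer minimizing $|Mt+u_0-\tau|$. The policy decodes the relation of $u_1$ to $t$ and acts as follows.

- On $=$, it takes $u=Mt+u_0$ and maximizes $v_{A\cup\{j\}}\cdot r$.
- On $<$, it maximizes $r_j$.
- On $>$ or $\bot$, it maximizes $v_A\cdot r$.

**Value.** If $u_1<t$, then $u\le\tau-M/2$, so $V\le\eta\,v_jR$. If $u_1>t$, then $u\ge\tau+M/2$, so $v_jR\le\eta V$. Thus a true relation earns at least $(1-\eta)V^+$ under $v$. The output $\bot$ earns at least $V$, and a false relation earns at least $0$.

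Given $w$, $x$, $A$ and $j$, the integer $t$ is fixed. Lemma 3.7 therefore gives expected value at least

$$\phi V^++(1-\phi)V-2\eta\,g_x(v).$$

This bound is homogeneous in $v$, so we may undo the rescaling. Averaging over $A$ and $j$ with (1) gives at least $(\rho-2\eta)g_x(v)$ on every prompt.

The distribution of the message does not depend on $x$, so Lemma A.1 shows that the portfolio is robust. Its exponent is $q-1+\phi=d\rho-1$. Letting $\rho\downarrow1-\varepsilon$ completes the proof. ∎

### A.7 Proof of Corollary 3.8

Alice holds $s$, Bob holds $t$, and Bob must decide whether $s\ge t$. For the upper bound, use Lemma 3.7 with $\eta=1/b$ and $\phi=1-2\varepsilon+\eta$, and let Bob toss a coin on $\bot$. The error is at most $(1-\phi+\eta)/2=\varepsilon$.

For the lower bound, put $n=2^b-1$ and let $s$ be uniform. Let $F(t)$ be Bob's acceptance probability given the message and the public coins. Then $\mathbb E\operatorname{cost}_F(s)\le2\varepsilon H_n$. By (3), the entropy of $s$ given the message and the coins is at most $2\varepsilon b+O(\log b)$ bits. The message must supply the rest. ∎

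### A.8 Proof of Theorem 3.9

Put $q=d-1-\lfloor d\varepsilon\rfloor$, so that $q/d<1-\varepsilon<(q+1)/d$.

**Upper bound.** Choose a constant $h>0$ with $e^{-h}(q+1)/d\ge1-\varepsilon$. Take the policies $\pi_{v_A}$, where $|A|=q+1$ and $v$ ranges over the vectors of Lemma A.1. Up to scaling there are $O(L^q)$ vectors $v_A$. Inequality (1) and Lemma A.1 show that this portfolio is robust.

**Lower bound.** Choose $K>1$ with $q/d+2/K<1-\varepsilon$. Let $n=\Theta(L)$ be the largest integer with $dK^{n+1}\delta\le1$. For $s\in\{0,\dots,n-1\}^d$, put $w_j=K^{s_j}/Z$, where $Z=\sum_jK^{s_j}$. Let $Q$ be uniform on the $d$ axis prompts $x^{s,i}$ defined by $x^{s,i}_i=K^{-s_i}$ and $x^{s,i}_j=K^{-s_j-1}$ for $j\ne i$.

On $x^{s,i}$, response $i$ earns $1/Z$ and every other response earns $1/(KZ)$. Also $\delta\le1/(KZ)$. A policy serving $(w,Q)$ must therefore respond $i$ on $x^{s,i}$ with positive probability for all $i$ in some set $A$ of size $q+1$.

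If that policy is $\pi_v$, then $v_iK^{-s_i}\ge v_jK^{-s_j-1}$ for all $i\in A$ and $j\in[d]$. So $v$ is positive on $A$, and $|s_i-s_j-\log_K(v_i/v_j)|\le1$ for all $i,j\in A$. For a fixed $v$, at most $\binom d{q+1}3^qn^{d-q}$ of the $n^d$ vectors $s$ satisfy this for some $A$. Hence $\Omega(n^q)$ policies are needed. ∎

### A.9 Proof of Theorem 3.10

**Upper bound.** We use the theorem of Bronshtein and Ivanov (1975) in its inscribed form. For $0<\eta\le1$, a compact convex subset of the unit ball of $\mathbb R^d$ contains $O_d(\eta^{-D/2})$ points whose convex hull is within Hausdorff distance $\eta$ of it.

Apply this with $\eta=\delta/\Lambda$ to the set of expected reward vectors under $P$. For each $w$, one of the resulting policies has regret at most $\delta/\Lambda$ under $P$. Regret is non-negative on every prompt, so it is at most $\delta$ under any $Q\le\Lambda P$.

Alternatively, take the scalarized policies of a $(\delta/2)$-net of $\Delta_d$ in $\ell_\infty$. There are $O_d(\delta^{-D})$ of them, and the one nearest to $w$ has regret at most $\delta$ on every prompt.

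**Construction.** Let $m=\lfloor\min\{\Lambda,1/\delta\}\rfloor$, and let $P$ be uniform on the prompts $t\in[m]$. Every $Q$ then satisfies $Q\le\Lambda P$. Responses are vectors $y\in[0,1]^D$, with rewards

$$r_j(t,y)=\frac{y_j}{2D}\quad(j\le D),\qquad r_d(t,y)=\frac1{2D}\sum_{j=1}^D\Big(1-\frac{(t-1)y_j+y_j^2/2}m\Big).$$

For $z\in[0,m)^D$, put $w\propto(z_1/m,\dots,z_D/m,1)$ and $s_j=\lfloor z_j\rfloor$. Let $\zeta_{jt}=z_j-t+1$, and let $y^*_{jt}$ be the point of $[0,1]$ nearest to $\zeta_{jt}$. Completing the square shows that a policy's regret on prompt $t$ is $\frac{w_d}{2Dm}\sum_j\operatorname{reg}_{jt}$, where

$$\operatorname{reg}_{jt}=\mathbb E\Big[\tfrac12(y_j-y^*_{jt})^2+|\zeta_{jt}-y^*_{jt}|\,|y_j-y^*_{jt}|\Big].$$

Take $Q(t)\propto\sum_jk(s_j,t)^{-2}$, whose normalizing constant is at most $4D$. Since $w_d\ge1/d$, a policy serving $(w,Q)$ satisfies, for every $j$,

$$\sum_t\frac{\operatorname{reg}_{jt}}{k(s_j,t)^2}\le8d^3m\delta.\tag{8}$$

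**Counting.** Let $F_j(t)$ be the policy's mean value of $y_j$ on prompt $t$. If $k=k(s_j,t)\ge3$, then $y^*_{jt}=\mathbf 1[t\le s_j]$ and $|\zeta_{jt}-y^*_{jt}|\ge k/3$. The error of $F_j$ at such a $t$ is at most $3\operatorname{reg}_{jt}/k$. Distances $k\le2$ contribute at most $3$ to the cost. By (8) and $m\delta\le1$, we get $\operatorname{cost}_{F_j}(s_j)\le3+24d^3$. Lemma 3.4 with $p=2$ then leaves only $O_d(1)$ possible values of $s_j$ for a fixed policy.

At $t=s_j+1$, (8) and Jensen's inequality give $|F_j(s_j+1)-(z_j-s_j)|\le4\sqrt{d^3m\delta}$. So the vectors $z$ served by one policy lie in a set of volume $O_d((m\delta)^{D/2})$. Covering $[0,m)^D$ requires $\Omega_d((m/\delta)^{D/2})$ policies. ∎
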